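\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\newcommand{\genmem}{\mathsf{GenMem}}
\newcommand{\nodmem}{\mathsf{NodMem}}
\newcommand{\chrmem}{\mathsf{ChrMem}}
\newcommand{\wid}{\mathsf{wid}}
\newcommand{\fib}{\mathsf{fib}}
\newcommand{\SR}{\mathsf{SR}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\mem}{\mathsf{mem}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\up}{\texttt{+}}
\newcommand{\down}{\texttt{-}}
\newcommand{\stay}{\texttt{0}}
\newcommand{\test}{\texttt{?}}
\newcommand{\reset}{\texttt{!}}
\newcommand{\edge}[1]{\xrightarrow{#1}}

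\title{Infinite separation between general and nodal memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory of a strategy can be defined as an automaton that reads the edges of a play (general memory), or as one that reads its colors and nodes (nodal memory). We show that these definitions give different classes of conditions with bounded memory. There is a prefix-independent condition over 5 colors, one of them neutral, for which 3 states of general memory suffice in all arenas, while no number of nodal states suffices in all finite arenas.

We also give two characterizations. Over a finite set of colors, nodal memory is bounded if and only if winning graphs lift to monotone graphs of bounded width. Over arbitrary arenas, this is equivalent to bounded $\varepsilon$-memory in the sense of Casares and Ohlmann. For conditions with a neutral color, general memory equals a weaker parameter of the same lifts. For finite arenas, both characterizations assume finite-memory determinacy.
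\end{abstract}

\section{Introduction}

In a game on a graph, two players, Protagonist and Antagonist, push a token forever along the colored edges of an \emph{arena}. Protagonist wins if the resulting sequence of colors belongs to a fixed \emph{winning condition} $W\subseteq C^\omega$. In reactive synthesis her strategy is a controller, and one wants it to be small. The usual measure is the number of states of a finite automaton, the \emph{memory structure}, which watches the play and whose state, together with the current node, determines her next move.

This description leaves open what the automaton reads. There are three answers in the literature.
\begin{itemize}
\item A \emph{chromatic} memory structure reads colors~\cite{kop,blorv}.
\item A \emph{nodal} memory structure reads the color of each edge and the node that this edge enters. When the colors are placed on nodes, it simply reads the nodes, as in the classical works~\cite{djw,zielonka}.
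\item A \emph{general} memory structure reads whole edges~\cite{kop,cfh,source}.
\end{itemize}
We write $\chrmem(W)$, $\nodmem(W)$ and $\genmem(W)$ for the least number of states of the respective kind with which Protagonist can play optimally in every finite arena. A superscript $\infty$ means that infinite arenas are included. Clearly,
\[\genmem(W)\le\nodmem(W)\le\chrmem(W).\]

The first kind has been compared with the third in detail. Kopczy\'nski~\cite{kop} asked whether $\genmem(W)=\chrmem(W)$ always holds. Casares~\cite{casares} refuted this with Muller conditions; see also~\cite{ccl}. Kozachinskiy~\cite{source} then constructed the ``Rope Ladder'' condition, which has finitely many colors, general memory 2 and infinite chromatic memory.

The choice between the second and the third kind is usually regarded as a convention. Edges tell at least as much as nodes (see, e.g.,~\cite{neider}), and a nodal structure can recover the edges by storing the last node. However, this multiplies its size by the size of the arena.

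\subsection*{Around two definitions of memory}

The Rope Ladder does not need to see edges: its nodal memory is at most 2 (Remark~\ref{rem:ladder}). So the separation in~\cite{source} is between colors and nodes, and the other step of the hierarchy remains.

\begin{question}\label{q:main}
Let $C$ be finite and $W\subseteq C^\omega$. Does $\genmem(W)<+\infty$ imply $\nodmem(W)<+\infty$?
\end{question}

We answer this negatively. Call a color \emph{neutral} for $W$ if inserting finitely many copies of it before each letter of a sequence never affects membership in $W$. Call $W$ \emph{prefix-independent} if adding and deleting finite prefixes does not affect membership either.

\begin{theorem}\label{thm:sep}
There is a prefix-independent condition $W$ over 5 colors, one of them neutral, such that
\[\genmem^\infty(W)\le 3\qquad\text{and}\qquad\nodmem(W)=+\infty.\]
Moreover, for every $N$ there is an $\omega$-regular prefix-independent condition over the same colors, with the same neutral color, for which $\genmem^\infty\le3$ and $\nodmem\ge N$.
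\end{theorem}

In particular, $\chrmem(W)=+\infty$, so this also solves Problem~2 of~\cite{source}. The mechanism is different from that of the Rope Ladder. Every node has a least resource level from which Protagonist wins. By comparing these levels at the two ends of an edge, she can notice that Antagonist has given her something for free. A nodal structure never sees both ends at once.

Since the two classes differ, each needs its own description. Ours use the following objects. A \emph{graph} is an arena that has a root and no nodes of Protagonist. It \emph{satisfies} $W$ if the colors of every infinite path from the root form a sequence in $W$.

\begin{definition}\label{def:lift}
A \textbf{lift} of a graph $G$ is a graph $H$ with a map $\pi$ from the nodes of $H$ to the nodes of $G$ such that $\pi$ sends the root to the root, and for every node $s$ of $H$ and every edge $\pi(s)\edge{c}v$ of $G$ there is an edge $s\edge{c}t$ with $\pi(t)=v$. The graph $H$ may have other edges as well.

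An \textbf{ordered lift} also carries a preorder $\ge$ on its nodes for which it is \textbf{monotone}: $s\ge s'\edge{c}t'\ge t$ implies $s\edge{c}t$. A \textbf{basis} of a set $X$ of its nodes is a set $D\subseteq X$ such that every $s\in X$ satisfies $s\ge d$ for some $d\in D$.
\end{definition}

\begin{definition}\label{def:wid}
We let $\wid(W)$ be the least $k\ge1$ such that every finite graph satisfying $W$ has a finite ordered lift that satisfies $W$ and in which every set of nodes has a basis of size at most $k$. We define $\fib(W)$ in the same way, but ask for such bases only for sets of the form $\pi^{-1}(Y)$. If no $k$ exists, the value is $+\infty$. Allowing infinite graphs and lifts gives $\wid^\infty(W)$ and $\fib^\infty(W)$.
\end{definition}

We call $W$ \emph{finite-memory determined} if Protagonist has an optimal finite-memory strategy in every finite arena. This is necessary for any of our three memory measures to be finite.

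\begin{theorem}\label{thm:nodal}
Let $|C|=q<+\infty$ and let $W\subseteq C^\omega$ be finite-memory determined. Then
\[\nodmem(W)\le\wid(W)\le q\,\big(q\cdot\nodmem(W)+1\big)^2+1 .\]
If $W$ has a neutral color, then $\nodmem(W)=\wid(W)$. Both statements also hold for $\nodmem^\infty$ and $\wid^\infty$, with no determinacy assumption.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $C$ be finite and let $W\subseteq C^\omega$ have a neutral color. Then $\genmem^\infty(W)=\fib^\infty(W)$. If $W$ is finite-memory determined, then $\genmem(W)=\fib(W)$, and the following are equivalent:
\begin{enumerate}[(a)]
\item $\genmem(W)<+\infty$;
\item there is $k$ such that every finite graph satisfying $W$ has a finite ordered lift satisfying $W$ in which all fibers $\pi^{-1}(v)$ have at most $k$ nodes and, among any $k+1$ nodes, there are distinct $s,t$ such that $s$ is above some node in the fiber of $t$.
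\end{enumerate}
\end{theorem}

Roughly speaking, nodal memory is bounded when antichains can be kept small, and general memory is bounded when they can be kept small up to moves inside fibers.

The closest earlier work is by Casares and Ohlmann~\cite{co}, who build on Ohlmann's characterization of positionality~\cite{ohlmann}. They study \emph{$\varepsilon$-memory}: arenas may have uncolored edges, and the memory must not change along them. They characterize it by well-founded monotone universal graphs of bounded width. In our notation, $\varepsilon$-memory equals $\wid^\infty$ (Remark~\ref{rem:co}). In~\cite{coreg} they show how to compute it for $\omega$-regular conditions. It was known~\cite{casares,co} that $\varepsilon$-memory can exceed general memory by an arbitrary amount. In those examples the number of colors grows with the gap, and the upper bound relies on the absence of uncolored edges.

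Our results delimit this theory. By Theorem~\ref{thm:nodal}, over finitely many colors and arbitrary arenas, it describes exactly the conditions with bounded nodal memory, although nodal memory is defined without uncolored edges. By Theorem~\ref{thm:sep}, it does not describe the conditions with bounded general memory, even when a neutral color is present. Theorem~\ref{thm:general} supplies the replacement in that case. The problem of characterizing bounded general memory was raised in~\cite{state}, for both players at once. Our characterization treats one player at a time.

Several ideas below are borrowed. Arenas in which Antagonist offers a set of nodes and Protagonist picks one of them come from~\cite{ohlmann,co}; see~\cite{os} for finite graphs. Playing on behalf of a minimal winning position is the method of~\cite{cfh,co,source}. The ant moved by monotone maps is from~\cite{source}.

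Section~\ref{sec:def} defines the conditions of Theorem~\ref{thm:sep}, and Sections~\ref{sec:upp} and~\ref{sec:low} prove the two bounds. Sections~\ref{sec:lifts}--\ref{sec:general} prove Theorems~\ref{thm:nodal} and~\ref{thm:general}.

\subsection*{Further open questions}

We do not characterize general memory for conditions without a neutral color. For them we only prove one inequality (Proposition~\ref{prop:strategies}).

\begin{problem}
Let $C$ be finite. Does $\genmem(W)<+\infty$ always imply $\fib(W)<+\infty$?
\end{problem}

We also do not know whether the constant 3 in Theorem~\ref{thm:sep} is the best possible.

\begin{problem}
Is there $W$ over finitely many colors with $\genmem(W)=2$ and $\nodmem(W)=+\infty$?
\end{problem}

Finally, Theorem~\ref{thm:sep} says nothing about the memory of Antagonist.

\begin{problem}
Let $C$ be finite and $W$ be prefix-independent. If $\genmem(W)$ and $\genmem(C^\omega\setminus W)$ are both finite, must $\chrmem(W)$ be finite?
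\end{problem}

\section{Preliminaries}

Throughout the paper, $C$ is a finite set of colors.

\subsection{Arenas and strategies}

An \emph{arena} consists of a set of nodes $V=V_P\sqcup V_A$, split between Protagonist and Antagonist, and a set of edges $E\subseteq V\times C\times V$. Every node must have an outgoing edge, and this also applies to graphs. We write $s\edge{c}t$ for the edge $(s,c,t)$. We say that an infinite path is in $W$ if its sequence of colors is.

A \emph{strategy} of Protagonist assigns an outgoing edge to every finite path that ends in $V_P$, including paths of length 0. A \emph{play} with a strategy is a path that follows these choices. The strategy \emph{wins from} $v$ if all infinite plays with it from $v$ are in $W$. It is \emph{optimal} if it wins from every node from which some strategy wins. An optimal strategy always exists, because a strategy can look at the first node of the play.

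\subsection{Memory structures}

A \emph{general memory structure} has a finite set of states $M$, an initial state $m_0$ and a transition function $\delta\colon M\times E\to M$. It is \emph{nodal} if $\delta(m,(s,c,t))$ does not depend on $s$; we then write $\delta(m,c,t)$. It is \emph{chromatic} if the value depends on neither $s$ nor $t$.

A strategy with such a memory chooses its edge as a function of the current node and the current state. A strategy with one state is \emph{positional}. The measures $\genmem$, $\nodmem$ and $\chrmem$ are the least numbers of states that suffice for an optimal strategy in every finite arena, or $+\infty$ if there is no such number.

\subsection{Known results}

We use the following three facts, as well as Ramsey's theorem.

\begin{fact}[see~\cite{zielonka}]\label{fact:parity}
For a parity condition, Protagonist has an optimal positional strategy in every arena, finite or infinite.
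\end{fact}

\begin{fact}[\cite{dilworth}]\label{fact:dilworth}
A preordered set, finite or infinite, that has no $k+1$ pairwise incomparable elements can be partitioned into $k$ totally preordered subsets.
\end{fact}

\begin{fact}[\cite{blt}, the case of bounded stability number]\label{fact:blt}
For all $k,R$ there is $f(k,R)$ with the following property. Let $\succeq_1,\ldots,\succeq_k$ be preorders on a finite set $Y$. Assume that among any $R$ elements of $Y$, two distinct ones are comparable in one of these preorders. Then there is $D\subseteq Y$ with $|D|\le f(k,R)$ such that every $v\in Y$ satisfies $v\succeq_j d$ for some $j$ and some $d\in D$.
\end{fact}

Fact~\ref{fact:blt} is needed only for the implication (b)$\Rightarrow$(a) of Theorem~\ref{thm:general}.

\section{The ``Spare Rung'' Condition}\label{sec:def}

Fix $N\in\{1,2,\ldots\}\cup\{\infty\}$. Let $\Omega$ consist of the integers $x$ with $0\le x\le N$, a least element $\bot$ and a greatest element $\top$. This set is well-ordered.

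We use five colors: $\up$, $\down$, $\stay$, $\test$ and $\reset$. Each color $c$ acts on $\Omega$ by a map $x\mapsto x\cdot c$. The color $\reset$ sends every point to 0. The other four colors fix $\bot$ and $\top$, and act on an integer $x$ as follows:
\[
x\cdot\up=\begin{cases}x+1 & x<N,\\ \top & x=N,\end{cases}\qquad
x\cdot\down=\begin{cases}x-1 & x>0,\\ \bot & x=0,\end{cases}
\]
\[
x\cdot\stay=x,\qquad
x\cdot\test=\begin{cases}\top & x>0,\\ 0 & x=0.\end{cases}
\]
All five maps are monotone.

Place an ant at 0 and let a sequence of colors move it. An occurrence of $\reset$ is a \emph{failure} if the ant is at $\bot$ just before it. Informally, an ant that falls off the ladder fails at the next reset. An ant that has a rung to spare at a test $\test$ is safe until the next reset.

Let $L$ be the set of sequences in which $\reset$ occurs infinitely often or $\test$ occurs finitely often. This is a parity condition.

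\begin{definition}
The \textbf{Spare Rung} condition $\SR_N$ consists of the sequences in $L$ that have finitely many failures.
\end{definition}

After the first $\reset$, the position of the ant does not depend on where it started. Hence $\SR_N$ is prefix-independent. The color $\stay$ is neutral, and $\SR_N$ is $\omega$-regular for finite $N$. Theorem~\ref{thm:sep} follows from Propositions~\ref{prop:upper} and~\ref{prop:lower} below, with $W=\SR_\infty$.

\section{Upper Bound on the General Memory}\label{sec:upp}

\begin{proposition}\label{prop:upper}
$\genmem^\infty(\SR_N)\le3$ for every $N$, including $N=\infty$.
\end{proposition}

We first deal with plays that have no failures at all. For $x\in\Omega$, call an infinite path \emph{$x$-perfect} if it is in $L$ and has no failures when the ant starts at $x$. By monotonicity, an $x$-perfect path is $y$-perfect for all $y\ge x$. Given an arena $\mathcal A$, let $Z(\mathcal A)$ be the set of nodes from which Protagonist can force a $\top$-perfect play.

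\begin{lemma}\label{lem:perfect}
In every arena $\mathcal A$ there is a strategy with 3 states of general memory whose infinite plays from $Z(\mathcal A)$ stay in $Z(\mathcal A)$ and are $\top$-perfect.
\end{lemma}

\begin{proof}
Put $Z=Z(\mathcal A)$. For $v\in Z$, let $\mu(v)$ be the least $x$ such that Protagonist can force an $x$-perfect play from $v$. Call an edge $v\edge{c}v'$ \emph{$x$-safe} if
\[v'\in Z,\qquad x\cdot c\ge\mu(v'),\qquad (x,c)\ne(\bot,\reset).\]
An $x$-safe edge is $y$-safe for all $y\ge x$. If a strategy forces an $x$-perfect play, then the first edge of any play with it is $x$-safe, and after an edge of color $c$ the strategy forces an $(x\cdot c)$-perfect continuation. In particular, every $v\in Z$ has a $\mu(v)$-safe outgoing edge. If $v$ belongs to Antagonist, all its outgoing edges are $\mu(v)$-safe.

\medskip\noindent\textbf{Two positional strategies.}
Keep only the nodes of $Z$ and the $\top$-safe edges. A strategy that forces a $\top$-perfect play never leaves this subarena, so Protagonist wins $L$ in it from every node. By Fact~\ref{fact:parity}, she has a positional strategy $\sigma_\top$ whose plays from $Z$ use only $\top$-safe edges and are in $L$.

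Next, keep at each $v\in Z$ only the $\mu(v)$-safe edges. Such an edge $v\edge{c}v'$ is \emph{tight} if $\mu(v)\cdot c=\mu(v')$, and \emph{loose} if $\mu(v)\cdot c>\mu(v')$. Consider a strategy that forces a $\mu(v)$-perfect play from $v$, and start the ant at $\mu(v)$. As long as the edges played are tight, the ant is at $\mu(u)$, where $u$ is the current node. The next edge is then $\mu(u)$-safe. So every play with this strategy either reaches a loose edge along tight edges, or consists of tight edges and is in $L$.

Redirect all loose edges to a new node with a $\stay$-loop, and apply Fact~\ref{fact:parity} to $L$. We obtain a positional strategy $\sigma$ whose plays from $Z$ leave each node $u$ by a $\mu(u)$-safe edge, and such that
\begin{equation}\label{eq:loose}
\text{every infinite play with $\sigma$ from $Z$ has a loose edge or is in $L$.}
\end{equation}

\medskip\noindent\textbf{Description of the strategy.}
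The states are \emph{careful}, \emph{spare} and \emph{free}. The initial state is free. Protagonist follows $\sigma_\top$ in the free state and $\sigma$ in the other two. On an edge $e=(v,c,v')$, the first applicable rule gives the new state.
\begin{enumerate}
\item If $c=\reset$, it is careful.
\item If the old state is free, it is free.
\item If $\mu(v')=\bot$, it is careful.
\item If the old state is spare and $c=\test$, it is free.
\item If the old state is spare or $e$ is loose, it is spare.
\item Otherwise, it is careful.
\end{enumerate}
On edges that cannot occur in plays from $Z$, the new state is arbitrary.

\medskip\noindent\textbf{There are no failures.}
Start the ant at $\top$. Let $v$ be the current node and $x$ the position of the ant. We show by induction that $v\in Z$ and $x\ge\mu(v)$, and that moreover:
\begin{itemize}
\item in the free state, $x=\top$;
\item in the spare state, $\mu(v)\ne\bot$, and either $x=\top$ or $x>\mu(v)$.
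\end{itemize}
This holds initially. Let $e=(v,c,v')$ be the next edge. It is $\top$-safe in the free state and $\mu(v)$-safe in the other states, so in all cases it is $x$-safe. Hence it is not a failure, $v'\in Z$, and $x\cdot c\ge\mu(v')$. Nothing more is required for rules 1, 3 and 6.

Under rule 2 we have $x\cdot c=\top$, because $x=\top$ and $c\ne\reset$. Under rule 4 we have $x>0$, so $x\cdot\test=\top$.

Under rule 5 we have $\mu(v')\ne\bot$, because rule 3 did not apply. If $e$ is loose, then $x\cdot c\ge\mu(v)\cdot c>\mu(v')$. Otherwise, the old state is spare and $c\in\{\up,\down,\stay\}$. If $x\cdot c\neq\top$, then $x$ and $\mu(v)$ are integers with $x>\mu(v)$, and so $x\cdot c>\mu(v)\cdot c=\mu(v')$. This completes the induction.

\medskip\noindent\textbf{The play is in $L$.}
This is clear if $\reset$ occurs infinitely often. Otherwise, take a suffix without $\reset$. If the free state occurs in it, the play follows $\sigma_\top$ from then on, and we are done. So assume that it does not occur. Then the suffix follows $\sigma$.

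If the suffix visits a node with $\mu=\bot$, then all later nodes have $\mu=\bot$ and all later edges are tight. The play is then in $L$ by~\eqref{eq:loose}. The same is true if the suffix has no loose edge.

In the remaining case, rule 3 is never used in the suffix, and a loose edge makes the state spare. The state then stays spare. A later $\test$ would make it free, so there is no later $\test$, and the play is in $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $U$ be the set of nodes of $\mathcal A$ from which Protagonist wins $\SR_N$. For a set of nodes $B$, define an arena $\mathcal A_B$ as follows. Delete $B$, add a sink with a $\stay$-loop, and replace each edge into $B$ by a $\stay$-edge to the sink.

We claim that if $U\not\subseteq B$, then $Z(\mathcal A_B)$ contains a node other than the sink. Take $v\in U\setminus B$. Protagonist wins from $v$ in $\mathcal A_B$ too, because plays that reach the sink are winning. Fix a winning strategy. Suppose that every finite play with it from $v$ that avoids the sink extends to a longer play that ends with a failure. Such an extension still avoids the sink. Iterating, we get a play with infinitely many failures, which is impossible. So there is a finite play that avoids the sink and after which no failure can occur. Its last node is in $Z(\mathcal A_B)$, which proves the claim.

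Define disjoint \emph{layers} by transfinite recursion. Let $B_\alpha=\bigcup_{\beta<\alpha}Z_\beta$, and let $Z_\alpha$ be $Z(\mathcal A_{B_\alpha})$ without the sink. Stop at the first empty layer. By the claim, the layers cover $U$.

Inside $Z_\alpha$, Protagonist uses the strategy of Lemma~\ref{lem:perfect} for $\mathcal A_{B_\alpha}$. A move to the sink is replaced by a corresponding edge into $B_\alpha$. Whenever an edge changes the layer, the state is set to free. This requires 3 states in total.

Along a play from $U$, the index of the layer never increases, so it eventually stabilizes. From that moment the play is $\top$-perfect. By prefix-independence, the whole play is in $\SR_N$.
\end{proof}

Observe that the source of an edge enters the update only through the equality test $\mu(v)\cdot c=\mu(v')$ and through the layer.

\section{Lower Bound on the Nodal Memory}\label{sec:low}

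\begin{proposition}\label{prop:lower}
$\nodmem(\SR_N)\ge n$ for every positive integer $n\le N$.
\end{proposition}

\begin{proof}
The arena has nodes $d_0,\ldots,d_n$, $p_1,\ldots,p_n$ and $q_1,\ldots,q_n$. They are joined by the following paths, each with its own inner nodes:
\begin{itemize}
\item for $1\le i\le n$, a path colored $\up^i$ from $d_{i-1}$ to $p_i$;
\item for $1\le i\le j\le n$, an edge $p_j\edge{\stay}q_i$;
\item for $1\le i\le n$, a path colored $\down^i\test$ from $q_i$ to $d_i$;
\item for $1\le i<n$, an \emph{exit}, which is a path colored $\down\reset$ from $d_i$ to $d_0$;
\item an edge $d_n\edge{\reset}d_0$.
\end{itemize}
Protagonist controls $d_1,\ldots,d_{n-1}$, and Antagonist controls the other nodes. The game starts at $d_0$. A \emph{pass} is the part of a play between two consecutive visits to $d_0$.

Protagonist wins as follows. She does not exit as long as Antagonist uses the edges $p_j\to q_j$. During this time the ant is at 0 at every $d_j$. If Antagonist moves from $p_j$ to $q_i$ with $i<j$, the ant reaches the next test at $j-i>0$, so it is at $\top$ at the node $d_i$. She then exits. Thus every pass ends, and it ends without a failure.

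Now take a strategy with fewer than $n$ states of nodal memory, and assume that it wins from $d_0$. Let Antagonist always move from $p_j$ to $q_j$. Then every exit produces a failure, so some pass has no exit. This pass visits $p_1,\ldots,p_n$, in some states $m_1,\ldots,m_n$. There are $i<j$ with $m_i=m_j$.

Let Antagonist deviate in this pass by moving from $p_j$ to $q_i$. The state becomes $\delta(m_j,\stay,q_i)=\delta(m_i,\stay,q_i)$, which is the state at the previous visit to $q_i$. Hence he can repeat the cycle from $q_i$ through $p_j$ to $q_i$ forever. This cycle contains $\test$ and does not contain $\reset$. The play is not in $L$, a contradiction.
\end{proof}

\begin{remark}
The bound does not depend on the details of our definition. In this arena, all edges entering a given node have the same color, so the colors could be placed on nodes. The initial state could depend on the starting node. The memory could also read the source of each edge instead of its target; one then lets $m_j$ be the state just after leaving $p_j$.
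\end{remark}

\section{From Lifts to Strategies}\label{sec:lifts}

The remaining proofs cover two settings at once. In the \emph{finite setting}, all arenas, graphs and lifts are finite, and $W$ is finite-memory determined. In the \emph{unrestricted setting}, they may be infinite and $W$ is arbitrary. All constructions turn finite objects into finite ones, and we omit the superscript $\infty$.

\begin{proposition}\label{prop:strategies}
$\genmem(W)\le\fib(W)$ and $\nodmem(W)\le\wid(W)$.
\end{proposition}

\begin{proof}
Take an arena, and let $U$ be the set of nodes from which Protagonist wins. We may assume that $U\ne\varnothing$. Fix an optimal strategy $S$, with finite memory in the finite setting. A \emph{configuration} is a finite play with $S$ from $U$. In the finite setting, we identify two plays if they end in the same node and the same state.

Let $G$ be the graph whose nodes are the configurations and whose edges are the steps consistent with $S$. Add a root that has the outgoing edges of all configurations of length 0. Then $G$ satisfies $W$. For a node $v$ of the arena, let $Y_v$ consist of the configurations that end in $v$, together with the root if $v\in U$.

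Let $H$ be an ordered lift of $G$ satisfying $W$, and put $X_v=\pi^{-1}(Y_v)$. The root of $H$ lies in $X_v$ for every $v\in U$. Say that a node $s$ of $H$ \emph{follows} an arena edge $v\edge{c}v'$ if $s\edge{c}t$ for some $t\in X_{v'}$. By the definition of a lift, every $s\in X_v$ follows all edges from $v$ if $v\in V_A$, and some edge from $v$ if $v\in V_P$.

In both constructions below, moves and transitions that we do not specify are arbitrary.

\medskip\noindent\textbf{General memory.}
Assume that every non-empty $X_v$ has a basis $b_v^1,\ldots,b_v^k$, possibly with repetitions. For $v\in U$, number it so that the root is above $b_v^1$. The states are $1,\ldots,k$, and 1 is initial.

At $v\in V_P$ in state $i$, Protagonist plays an edge that $b_v^i$ follows. Suppose that an edge $v\edge{c}v'$ is played in state $i$. Then $b_v^i$ follows it, so by monotonicity $b_v^i\edge{c}b_{v'}^j$ for some $j$. We take such a $j$ as the new state.

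Every play from $v\in U$ thus has the colors of a path in $H$ from $b_v^1$. By monotonicity, the first node of this path can be replaced by the root. So the play is in $W$.

\medskip\noindent\textbf{Nodal memory.}
Assume that every set of nodes of $H$ has a basis of size at most $k$. By Fact~\ref{fact:dilworth}, we can partition $H$ into totally preordered sets $K_1,\ldots,K_k$, with the root in $K_1$. Every non-empty subset of $K_i$ has a finite basis, and hence a least element. Again the states are $1,\ldots,k$, and 1 is initial.

At $v\in V_P$ in state $i$, Protagonist plays an edge followed by a least element of $X_v\cap K_i$. To define $\delta(i,c,v')$, take a least node $z\in K_i$ among those that have a $c$-edge into $X_{v'}$. Fix such an edge $z\edge{c}t$, and let $\delta(i,c,v')$ be the index of the set $K_j$ that contains $t$. These choices depend only on $i$, $c$ and $v'$, so the structure is nodal.

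Given a play from $U$, we build a path in $H$ from the root with the same colors. When the play is at $v$ in state $i$, this path will be at a node $s\in X_v\cap K_i$. Let $v\edge{c}v'$ be the next edge. Then $s$ follows it: for $v\in V_A$ because $s\in X_v$, and for $v\in V_P$ by monotonicity. Hence $s\ge z\edge{c}t$ for the nodes $z,t$ chosen above. So $s\edge{c}t$, and we extend the path by this edge. It follows that the play is in $W$.
\end{proof}

\begin{remark}\label{rem:ladder}
In the Rope Ladder condition~\cite{source}, monotone maps move an ant over a poset of width 2, and Protagonist wins if the ant visits finitely many positions. It is finite-memory determined by~\cite{source}. Let a finite graph $G$ satisfy it. By K\H{o}nig's lemma, only finitely many pairs (node, position of the ant) are reachable. Take these pairs as nodes, draw $(v,x)\edge{f}(v',y)$ whenever $f(x)\preceq y$, and put $(v,x)\ge(v',y)$ whenever $x\preceq y$. This is an ordered lift that satisfies the condition, and all its sets have bases of size at most 2. So the nodal memory of the Rope Ladder is at most 2.
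\end{remark}

\begin{remark}\label{rem:co}
By~\cite{co}, $W$ has $\varepsilon$-memory at most a finite $k$ if and only if, for every cardinal $\kappa$, there is a well-founded monotone partially ordered graph of width at most $k$ with the following property. Every tree of size less than $\kappa$ has a morphism into it, and if the tree satisfies $W$, then so does the image of its root.

This is equivalent to $\wid^\infty(W)\le k$. Given such a graph and a graph $G$ satisfying $W$, take a morphism $\phi$ from the unfolding of $G$. The pairs (last node of $p$, $\phi(p)$), with edges and order taken from the second coordinate, form the required lift. Conversely, glue at their roots all trees of size less than $\kappa$ that satisfy $W$, and take an ordered lift. The glued tree maps into it level by level. It remains to identify equivalent nodes and to add a greatest node with all possible outgoing edges, which receives the other trees.
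\end{remark}

\section{Characterization of the Nodal Memory}\label{sec:nodal}

We now construct lifts from strategies. For a node $t$ of a graph, put $\In(t)=\{(s,c)\mid s\edge{c}t\}$. The next lemma shows that only one half of monotonicity has to be checked.

\begin{lemma}\label{lem:closure}
Let $H$ be a lift of $G$ with a preorder $\ge$ on its nodes such that:
\begin{enumerate}[(i)]
\item $t\ge t'$ implies $\In(t)\subseteq\In(t')$;
\item every infinite path that starts at the root, or at a node below the root, is in $W$.
\end{enumerate}
Then one can add edges to $H$ so that it becomes an ordered lift satisfying $W$, with the same preorder.
\end{lemma}

\begin{proof}
Add $s\edge{c}t$ whenever $s\ge s'\edge{c}t$ for some $s'$. By (i), the result is monotone. Let $t_0\edge{c_0}t_1\edge{c_1}\cdots$ be a path from the root in the new graph. There are nodes $s_i$ with $t_i\ge s_i\edge{c_i}t_{i+1}$ in the old graph. By (i), $s_0\edge{c_0}s_1\edge{c_1}\cdots$ is a path in the old graph. It is in $W$ by (ii).
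\end{proof}

We also use Zermelo's construction. Suppose that a function $y$ chooses an element $y(Y)\in Y$ from every non-empty subset $Y$ of a set $V$. List $V$ by repeatedly applying $y$ to the set of elements not yet listed. This gives a well-order $\le$ on $V$ such that
\begin{equation}\label{eq:zermelo}
y(\{z\mid z\ge v\})=v\qquad\text{for every }v\in V.
\end{equation}
We call it the well-order \emph{induced} by $y$.

\subsection{Conditions with a neutral color}

\begin{proposition}\label{prop:nodal-neutral}
If $W$ has a neutral color $\stay$, then $\wid(W)\le\nodmem(W)$.
\end{proposition}

\begin{proof}
Let $G$ satisfy $W$, with node set $V$ and root $r$. Build an arena in which Antagonist has nodes $v$ and $v^\circ$ for each $v\in V$, and Protagonist has a node for each non-empty $Y\subseteq V$. The edges are
\[v\edge{c}z^\circ\ \text{ if $v\edge{c}z$ in $G$},\qquad z^\circ\edge{\stay}Y\ \text{ and }\ Y\edge{\stay}z\ \text{ if $z\in Y$}.\]
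Protagonist wins from $r^\circ$ by answering $z^\circ\to Y$ with $Y\to z$. Fix a strategy that wins from $r^\circ$ and has a nodal memory $(M,m_0,\delta)$ with $|M|\le\nodmem(W)$.

Suppose that a play moves from $z^\circ$ to $Y$ in state $m$. The new state $\delta(m,\stay,Y)$ does not depend on $z$. Hence the next node $y_m(Y)\in Y$, and the state at that node, depend only on $m$ and $Y$. Let $\le_m$ be the well-order induced by $y_m$. By~\eqref{eq:zermelo}, the set $Y=\{z\mid z\ge_m v\}$ leads to the node $v$. Let $\mem(v,m)$ be the state in which $v$ is then reached.

The graph $H$ has node set $V\times M$ and root $(r,m_0)$, and $\pi(v,m)=v$. Draw $s\edge{c}(v,m)$ if there is $z\ge_m v$ such that $\pi(s)\edge{c}z$ in $G$ and $\delta(\mem(s),c,z^\circ)=m$. Taking $v=z$ shows that $H$ is a lift. Put $(v,m)\ge(v',m)$ if $v\ge_m v'$. Then $H$ is a union of $|M|$ well-orders, so all its sets have bases of size at most $|M|$. Condition (i) of Lemma~\ref{lem:closure} holds by construction.

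An edge $s\edge{c}t$ of $H$ corresponds to three steps of a play, colored $c\,\stay\,\stay$, from $\pi(s)$ in state $\mem(s)$ to $\pi(t)$ in state $\mem(t)$. If $v\le_{m_0}r$, then the node $v$ in state $\mem(v,m_0)$ is reached from $r^\circ$ in two $\stay$-steps. Since $\stay$ is neutral, condition (ii) holds as well.
\end{proof}

\subsection{Arbitrary conditions}

Without a neutral color, each choice of a player costs a letter. We can therefore offer Protagonist a set only at every second step. We will do this twice, once for each parity, and check that the second round preserves the order obtained in the first.

Call a graph \emph{split} if its nodes are divided into two sides, every edge joins different sides, and the root has no incoming edge. A \emph{rope} is a set of non-root nodes with a well-order such that $t\ge t'$ implies $\In(t)\subseteq\In(t')$.

\begin{lemma}\label{lem:side}
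Let $q=|C|$ and $k=\nodmem(W)<+\infty$. Let $G$ be a split graph with sides $A,B$ that satisfies $W$. Then $G$ has a split lift with sides $\pi^{-1}(A)$ and $\pi^{-1}(B)$ that satisfies $W$ and has the following properties.
\begin{enumerate}[(a)]
\item The non-root nodes of $\pi^{-1}(A)$ can be partitioned into at most $q(kq+1)$ ropes.
\item If the non-root nodes of $B$ can be partitioned into $w$ ropes, then those of $\pi^{-1}(B)$ can be partitioned into at most $kqw$ ropes.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the root, $A'=A\setminus\{r\}$ and $B'=B\setminus\{r\}$. Build an arena in which Antagonist has the nodes of $A$, and Protagonist has the pairs $(c,Y)$ with $c\in C$ and $\varnothing\ne Y\subseteq A'$. The edges are:
\begin{itemize}
\item $v\edge{b}(c,Y)$, if $G$ has a path $v\edge{b}u\edge{c}z$ with $z\in Y$;
\item $(c,Y)\edge{c}z$, for all $z\in Y$.
\end{itemize}
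Protagonist can always continue along a path of $G$. So if $r\in A$, she wins from $r$. If $r\in B$, she wins from every $(c,Y)$ such that $r\edge{c}z$ for some $z\in Y$. Fix an optimal strategy with a nodal memory $(M,m_0,\delta)$, where $|M|\le k$.

Let $\Sigma=(M\times C)\cup\{\init\}$. An element $\sigma\in\Sigma$ describes how a node $(c,Y)$ is entered. The pair $\sigma=(m,b)$ means by a $b$-edge taken in state $m$, and $\sigma=\init$ means that the play starts there. As the memory is nodal, $\sigma$ and $(c,Y)$ determine the state at $(c,Y)$. Hence they also determine the next node $y_{\sigma,c}(Y)\in Y$ and the state at that node.

Let $\le_{\sigma,c}$ be the well-order on $A'$ induced by $y_{\sigma,c}$. The set $Y=\{z\mid z\ge_{\sigma,c}v\}$ leads to $v$. Let $\mem(v,\sigma,c)$ be the state in which $v$ is then reached.

The non-root nodes of the lift $H$ are the triples $(v,\sigma,c)\in A'\times\Sigma\times C$ and the pairs $(u,\sigma)\in B'\times(M\times C)$. The map $\pi$ takes the first coordinate. If $r\in B$, the root of $H$ is $(r,\init)$. If $r\in A$, the root is an extra node over $r$, on which we set $\mem=m_0$. The edges are:
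\begin{itemize}
\item $s\edge{b}(u,(\mem(s),b))$, if $\pi(s)\in A$ and $\pi(s)\edge{b}u$ in $G$;
\item $(u,\sigma)\edge{c}(v,\sigma,c)$, if $u\edge{c}z$ in $G$ for some $z\ge_{\sigma,c}v$.
\end{itemize}
This is a split lift of $G$.

Consider two consecutive edges $s\edge{b}(u,\sigma)\edge{c}(v,\sigma,c)$, and let $Y=\{z\mid z\ge_{\sigma,c}v\}$. Then $\pi(s)\edge{b}(c,Y)$ is an edge of the arena. If it is taken in state $\mem(s)$, the strategy continues to $v$ and arrives in state $\mem(v,\sigma,c)$. Similarly, if $r\in B$, an edge from the root corresponds to the first step of a play from a node $(c,Y)$ that is winning for Protagonist. So every infinite path from the root of $H$ has the colors of a winning play, and $H$ satisfies $W$.

For fixed $\sigma$ and $c$, the nodes $(v,\sigma,c)$ form a rope under $\le_{\sigma,c}$. This gives (a). For (b), observe that
\[\In\big(u,(m,b)\big)=\{(s,b)\mid \pi(s)\in A,\ \mem(s)=m,\ (\pi(s),b)\in\In(u)\}.\]
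So if $K$ is a rope in $B'$, then $K\times\{(m,b)\}$ is a rope in $H$ for all $m$ and $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nodal}]
By Propositions~\ref{prop:strategies} and~\ref{prop:nodal-neutral}, it remains to bound $\wid(W)$ when $k=\nodmem(W)$ is finite. Take a graph satisfying $W$. Give it a fresh copy of the root, and record in the other nodes the parity of the number of steps made. This is a split lift that satisfies $W$.

Apply Lemma~\ref{lem:side}, and then apply it to the result with the two sides exchanged. A lift of a lift is a lift. We obtain a lift satisfying $W$ whose non-root nodes are partitioned into at most
\[q(kq+1)+kq\cdot q(kq+1)=q(kq+1)^2\]
ropes. Order each rope by its well-order, and leave different ropes and the root incomparable. Every set now has a basis of size at most $q(kq+1)^2+1$, and Lemma~\ref{lem:closure} finishes the proof.
\end{proof}

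\section{Characterization of the General Memory}\label{sec:general}

A general memory structure sees from which node a set $Y$ is entered, so the induced well-orders are no longer available. Instead, we let Antagonist offer many sets in a row and use the pigeonhole principle.

\begin{proposition}\label{prop:general}
Let $W$ have a neutral color $\stay$, and let $k=\genmem(W)<+\infty$. Then every graph $G$ satisfying $W$ has an ordered lift satisfying $W$ in which every fiber has at most $k$ nodes and every set $\pi^{-1}(Y)$ has a basis of size at most $k$.
\end{proposition}

\begin{proof}
Let $V$ be the node set of $G$, let $r$ be its root, and let $M$ be a set of size $k$. Put $J=(V\times M\times C)\cup\{*\}$. Take a well-ordered set $\Lambda$ of \emph{levels} that is larger than the set of all functions from $V\times M$ to subsets of $J$. If $G$ is finite, we take $\Lambda$ finite.

Build an arena in which Antagonist has the nodes $v\in V$ and $(v,\lambda)\in V\times\Lambda$. Protagonist has the nodes $(Y,\lambda)$, where $\varnothing\ne Y\subseteq V$ and $\lambda\in\Lambda$. The edges are:
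\begin{itemize}
\item $u\edge{c}(v,\lambda)$, for every edge $u\edge{c}v$ of $G$ and every $\lambda$;
\item $(v,\lambda)\edge{\stay}(Y,\lambda')$, if $v\in Y$ and $\lambda'<\lambda$;
\item $(Y,\lambda)\edge{\stay}(v,\lambda)$, if $v\in Y$;
\item $(v,\lambda)\edge{\stay}v$.
\end{itemize}
Levels are well-ordered, so every infinite path visits $V$ infinitely often. Protagonist wins from every $(r,\lambda)$ by always returning to the element from which a set was entered. Fix an optimal strategy with a general memory $(M,m_0,\delta)$.

For each level $\lambda$, define sets $I_\lambda(v,m)\subseteq J$ that record how the node $(v,\lambda)$ can be reached in state $m$. We consider paths that are consistent with the strategy, end at $(v,\lambda)$ in state $m$, and have no node of $V$ except possibly the first one.
\begin{itemize}
\item We put $(u,n,c)$ into $I_\lambda(v,m)$ if some such path starts at $u\in V$ in state $n$ with an edge of color $c$.
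\item We put $*$ into $I_\lambda(v,m)$ if some such path, possibly of length 0, starts at a node $(r,\lambda'')$ in state $m_0$.
\end{itemize}
By the choice of $\Lambda$, there are levels $\lambda'<\lambda$ with $I_\lambda=I_{\lambda'}$. Denote this function by $I$.

The graph $H$ has node set $V\times M$ and root $(r,m_0)$, and $\pi(v,m)=v$. We think of $(v,m)$ as the node $(v,\lambda')$ in state $m$. Let $\out(v,m)=(v,n)$, where $n$ is the state obtained from $m$ on the edge $(v,\lambda')\to v$. Define
\[s\edge{c}t\iff(\out(s),c)\in I(t),\qquad\qquad t\ge t'\iff I(t)\subseteq I(t').\]
Since Antagonist can play $u\edge{c}(v,\lambda')$ for every edge $u\edge{c}v$ of $G$, this is a lift. Its fibers have $k$ nodes, and condition (i) of Lemma~\ref{lem:closure} is immediate.

The set $I(r,m_0)$ contains $*$, and hence so does $I(s)$ for every $s$ below the root. An infinite path of $H$ from such an $s$ therefore expands to a play with the strategy from some $(r,\lambda'')$. This play has the same colors, up to finite blocks of $\stay$. So condition (ii) holds.

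Finally, let $\varnothing\ne Y\subseteq V$. For $n\in M$, let the strategy make its move from $(Y,\lambda')$ in state $n$. It arrives at some node $(y,\lambda')$ with $y\in Y$, in some state $n'$. Put $b_n=(y,n')$. We claim that these at most $k$ nodes form a basis of $\pi^{-1}(Y)$.

Take $(v,m)$ with $v\in Y$, and let $n$ be the state obtained from $m$ on the edge $(v,\lambda)\to(Y,\lambda')$. Every path that ends at $(v,\lambda)$ in state $m$ can be continued by this edge and by the answer of Protagonist. Therefore
\[I(v,m)=I_\lambda(v,m)\subseteq I_{\lambda'}(b_n)=I(b_n),\]
that is, $(v,m)\ge b_n$. It remains to apply Lemma~\ref{lem:closure}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The two equalities follow from Propositions~\ref{prop:strategies} and~\ref{prop:general}. From now on we work in the finite setting.

\medskip\noindent\textbf{(a) implies (b).}
Take the lift from Proposition~\ref{prop:general} and any $k+1$ of its nodes. If two of them share a fiber, there is nothing to prove. Otherwise, their projections form a set $Y$ of size $k+1$. A basis of $\pi^{-1}(Y)$ of size at most $k$ misses the fiber of one of our nodes $s$. This $s$ is above an element of the basis, and that element lies in the fiber of another of our nodes.

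\medskip\noindent\textbf{(b) implies (a).}
By Proposition~\ref{prop:strategies}, it is enough to show that in a lift as in (b), the sets $\pi^{-1}(Y)$ have bases of size bounded in terms of $k$. Discard from $Y$ the nodes with empty fibers. List the fiber of each $v\in Y$ as $(v,1),\ldots,(v,k)$, allowing repetitions.

Fix $i\le k$. For $j\le k$, define a relation $\succeq_j$ on $Y$ by
\[v\succeq_j v'\iff v=v',\ \text{ or both }\ (v,i)\ge(v',j)\ \text{ and }\ (v,j)\ge(v',j).\]
These relations are preorders. We claim that for some $R$ depending only on $k$, among any $R$ elements of $Y$, two distinct ones are comparable in some $\succeq_j$.

By Ramsey's theorem, if $R$ is large enough, we can find among them distinct elements $v_a$, $-2^k\le a\le2^k$, with the following property. For $a\ne b$, whether $(v_a,l)\ge(v_b,l')$ holds depends only on $l$, $l'$ and the sign of $b-a$. For each $l$, apply (b) to the nodes $(v_a,l)$. This gives an index $l'$ and a sign such that $(v_a,l)\ge(v_b,l')$ whenever $b-a$ has this sign.

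Start at $(v_0,i)$ and descend in this way $k$ times, taking $|b-a|$ equal to $1,2,4,\ldots,2^{k-1}$ in turn. We obtain
\[(v_0,i)=(v_{a_0},l_0)\ge(v_{a_1},l_1)\ge\cdots\ge(v_{a_k},l_k),\]
where the $a_p$ are pairwise distinct and $|a_p|<2^k$. There are $p<p'$ with $l_p=l_{p'}$. Call this index $j$, and let $\eta=\pm1$ be the sign of $a_{p'}-a_p$. Then $(v_a,j)\ge(v_b,j)$ whenever $b-a$ has sign $\eta$. For $b=\eta2^k$, we get
\[(v_0,i)\ge(v_{a_p},j)\ge(v_b,j)\qquad\text{and}\qquad(v_0,j)\ge(v_b,j).\]
Thus $v_0\succeq_jv_b$, which proves the claim.

By Fact~\ref{fact:blt}, there is $D_i\subseteq Y$ of size at most $f(k,R)$ such that every node $(v,i)$ with $v\in Y$ is above some node of $\pi^{-1}(D_i)$. Hence $\pi^{-1}(D_1\cup\dots\cup D_k)$ is a basis of $\pi^{-1}(Y)$, and its size is at most $k^2f(k,R)$.
\end{proof}

\end{document}
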